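# RESCOPE: Reweighted Scalable Composite Optimization for Learning from Biased Data Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Local learning methods such as SCOPE need few communication rounds when a Worker's data distribution is close to the global one. We determine how many rounds are needed when it is not. Consider smooth convex losses whose average is strongly convex with condition number $\kappa$. Each instance is assigned to a given Worker independently, with an unknown probability that may depend on the instance. Let $h$ be the squared Hellinger distance between the local and global distributions, and let $\tau$ be the fraction of instances that are under-sampled by more than a factor $W$.

We propose RESCOPE, which learns weights for the local instances from its own failed steps. Given upper bounds on $h$ and $\tau$, and an expected local sample size of $\tilde\Omega(W^2\kappa^2)$, it reaches high accuracy with probability at least $2/3$ in
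$$\tilde O\big(1+\sqrt{\kappa\tau}+(\kappa h)^{1/3}\big)$$
rounds, in any dimension. For $W\ge4$ and in high dimension, we prove a lower bound that matches up to logarithmic factors. It covers all randomized protocols that make polynomially many first-order queries to locally stored losses, with messages of any size. When $\tau=0$ and $h$ is a constant, the optimal number of rounds is therefore $\tilde\Theta(\kappa^{1/3})$, whereas guarantees based on Hessian similarity give $\sqrt\kappa$ in the worst case.

## 1 Introduction

Training a model on $n$ instances usually means solving
$$\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^nf_i(w),$$
where $f_i$ is the loss of instance $i$. We consider $L$-smooth losses and a $\mu$-strongly convex $P$, and write $\kappa=L/\mu$. When the instances are spread over a cluster, a main cost is the number of communication rounds. Accelerated gradient descent needs $\tilde O(\sqrt\kappa)$ of them.

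Local learning methods try to do better by letting a Worker optimize on its own data between rounds. SCOPE (Zhao et al. 2017) does so with a variance-reduced inner loop and a proximal term of strength $c$. Its authors prove convergence for every balanced partition when $c>L-\mu$, at a rate no better than that of gradient descent. They also argue, through a quadratic approximation, that $c=0$ suffices when the local and global distributions are similar. This leaves open how many rounds a given difference between the two distributions really costs.

Later results fall into two categories. The first assumes an unbiased local sample, in which case logarithmically many rounds suffice once the sample is large enough (Lee et al. 2017; see also Jin et al. 2025). The second compares the Hessians of a local objective with those of $P$. If they differ by at most $\delta$, then $\tilde O(1+\sqrt{\delta/\mu})$ rounds suffice (Kovalev et al. 2022; Jiang, Rodomanov, and Stich 2024), matching a lower bound of Arjevani and Shamir (2015). There are also bounds in terms of the ratio of the Hessians (Hendrikx et al. 2020), and in terms of a related local-global gap (Zhao et al. 2018).

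Neither category handles a strongly biased sample. Suppose that a $1/\kappa$ fraction of the instances has curvature $L$ in a direction where the others have curvature $\mu$, and that these instances make up half of a Worker's data. Then $\delta$ is of order $L$ and the Hessian ratio is of order $\kappa$. The guarantees above show no gain over $\sqrt\kappa$, even if the other half of the Worker's data is a uniform sample.

In this paper we propose **re**weighted **SCOPE** (RESCOPE) and prove the following.

- With convex losses and enough local data, a fraction $\tau$ of the data that a Worker misses costs $\tilde O(\sqrt{\kappa\tau})$ rounds. Data that it sees with wrong and unknown frequencies costs only $\tilde O((\kappa h)^{1/3})$ rounds, where $h\le1$ is the squared Hellinger distance (Theorem 2).
- Both terms are necessary, up to logarithmic factors, for first-order protocols with polynomially many queries in high dimension (Theorem 4).
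- For an arbitrary partition, it is enough that *some convex combination* of one Worker's losses be $\delta$-similar to $P$. Not knowing the combination adds $\tilde O(\kappa^{1/3})$ rounds for convex losses, and $\tilde O(\kappa^{2/5})$ rounds for the nonconvex losses that SCOPE allows (Theorem 3).

Throughout, instances stay on the Worker that stores them and are accessed through values and gradients. The lower bound does not apply to methods that move raw data or exploit a special form of the loss.

## 2 RESCOPE

### 2.1 Framework of RESCOPE

There is one Master and there are $p$ Workers. All Workers help to compute full gradients. One of them, Worker 1, also performs local learning.

#### Data Partition and Parameter Storage

In a *biased partition*, instance $i$ is placed in the dataset $\mathcal D_1$ of Worker 1 with probability $\theta_i$, independently of the other instances. The remaining instances are distributed arbitrarily. The $\theta_i$ may depend on the losses in any way, and no machine knows them.

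Let $q=\sum_i\theta_i$ be the expected size of $\mathcal D_1$, and let $r_i=n\theta_i/q$ be the ratio of the local to the global frequency of instance $i$. For a threshold $W\ge1$, we say that the partition has *parameters* $(h,\tau,W)$, with $h,\tau\in[0,1]$, if
$$\frac1{2n}\sum_{i=1}^n(1-\sqrt{r_i})^2\le h,\qquad \frac1n\,\#\{i:r_i<1/W\}\le\tau .$$

The model includes uniform assignment and assignment by label or by features. It also includes i.i.d. data from a mixture whose component determines the Worker, since the assignments are then independent given the data.

The Master stores the parameter $w$. Worker 1 stores a weight $\phi_i\in(0,W]$ for each of its instances.

#### Optimization Algorithm

The Master runs Algorithm 1. To *collect* $\nabla P(u)$, it sends $u$ to all Workers, adds their local gradient sums and divides by $n$. One pass through the while loop is called a *trial*.

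> **Algorithm 1: Task of Master in RESCOPE**
>
> Input: $w_0$, $c\ge\mu$, $T$. Set $v_0=w_0$ and $\gamma=\sqrt{\mu/c}$.
>
> For $t=0,\dots,T-1$:
> 1. Set $a=y=(w_t+\gamma v_t)/(1+\gamma)$ and collect $z=\nabla P(y)$.
> 2. While $\|z\|>c\|a-y\|$:
>    - Send $(a,z)$ to Worker 1 and receive a candidate $u$.
>    - Collect $\nabla P(u)$ and set $z'=\nabla P(u)+c(u-y)$.
>    - If $\|z'\|\le\|z\|/2$, *accept*: set $(a,z)=(u,z')$.
>    - Otherwise, *reject*: send $z'$ to Worker 1.
> 3. Set $w_{t+1}=a$ and $v_{t+1}=\big(v_t+\gamma a-\gamma\nabla P(a)/\mu\big)/(1+\gamma)$.

Worker 1 runs Algorithm 2, with $\psi_i(u)=\phi_if_i(u)+\frac c2\|u\|^2$ and
$$\Lambda=WL+c,\quad \eta=\frac1{20\Lambda},\quad M=\Big\lceil\frac{2^{15}\Lambda}c\Big\rceil,\quad J=12+\Big\lceil\log_2\frac\Lambda c\Big\rceil,\quad \beta=\frac c{16L}.$$
We have not tried to optimize these constants.

> **Algorithm 2: Task of Worker 1 in RESCOPE**
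>
> Initially $\phi_i=1$ for all $i$. The weights are never reset.
>
> On receiving $(a,z)$, set $(a_0,z_0)=(a,z)$. For $j=0,\dots,J-1$:
> 1. Set $u_0=a_j$. For $m=0,\dots,M-1$, draw an instance $i$ and set
> $$u_{m+1}=u_m-\eta\big(\nabla\psi_i(u_m)-\nabla\psi_i(a_j)+z_j\big).$$
> 2. Let $a_{j+1}$ be the mean of $u_0,\dots,u_{M-1}$.
> 3. Let $z_{j+1}$ be $z_j$ plus the mean of $\nabla\psi_i(a_{j+1})-\nabla\psi_i(a_j)$ over $M$ further draws.
>
> Return $u=a_J$ if $\|a_J-a\|\le2\|z\|/c$, and $u=a$ otherwise.
>
> On a rejection, update every weight:
> $$\phi_i\leftarrow\min\{W,\phi_ie^{s_i}\},\qquad s_i=\beta\,\frac{(\nabla f_i(u)-\nabla f_i(a))^Tz'}{\|z\|\,\|z'\|}.$$

With $\phi_i=1$, step 1 of Algorithm 2 is the local update of SCOPE. There are three main differences between the two methods.

The first, and the essential one, is the weights. SCOPE limits the damage done by a biased local gradient through a large $c$, whereas RESCOPE reduces the bias itself. A rejection exhibits a direction in which the weighted local data and the whole data disagree. The update then moves the weights measurably closer to the correct ones, and this can happen only a limited number of times.

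The second is that the Master tests the candidate of a single Worker, inside the accelerated proximal scheme of Monteiro and Svaiter (2013), instead of averaging candidates.

The third is that the Worker runs several epochs of SVRG (Johnson and Zhang 2013) without communication. It refreshes the anchor gradient recursively, as in SARAH (Nguyen et al. 2017).

The closest precedent for the weight update is the private multiplicative weights method (Hardt and Rothblum 2010), as extended to convex minimization by Ullman (2015). Ullman also builds an update from gradients whenever a surrogate dataset gives a poor minimizer. The number of updates there is quadratic in the inverse accuracy, whereas here the cost of learning the weights is linear in $L/c$ and independent of the accuracy.

For quadratic losses, Jambulapati et al. (2023) recover preconditioning weights by semidefinite programming. Improving a model after each failed proximal step appears, for matrix models, in Jiang, Jin, and Mokhtari (2023) and in Karmarkar, O'Carroll, and Sidford (2025). DANE (Shamir, Srebro, and Zhang 2014) and the method of Woodworth, Mishchenko, and Bach (2023) solve local problems like ours, but with fixed weights.

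### 2.2 Communication Cost

A *round* consists of local computation followed by one exchange of messages. Each full gradient takes $O(1)$ rounds, in which each Worker sends and receives $O(1)$ vectors. Neither weights nor instances are sent. A trial uses $S=2MJ$ draws on Worker 1, and $O(1)$ passes over the local data on every Worker.

## 3 Convergence of RESCOPE

This section states the upper bounds, and the proofs are in the appendix. Let $w^*$ minimize $P$. For $\epsilon\in(0,1)$, we call $\hat w$ *$\epsilon$-accurate* if $\|\hat w-w^*\|^2\le\epsilon\|w_0-w^*\|^2$. A tilde hides factors polylogarithmic in $\kappa$, $W$ and $1/\epsilon$.

**Assumption 1 (Smooth Convex Losses).** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Strongly Convex Objective).** $P$ is $\mu$-strongly convex.

We first analyze the method under an abstract condition on the draws, and then verify that condition for concrete partitions.

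**Assumption 3 (Good Weights Exist).** The draws are i.i.d. from a distribution $Q$ on $\{1,\dots,n\}$. There are unknown $\phi_i^*\in[0,W]$ such that $P-\sum_iQ_i\phi_i^*f_i$ has a $\delta$-Lipschitz gradient and
$$\sum_iQ_i(\phi_i^*\ln\phi_i^*-\phi_i^*+1)\le K.$$

In the analysis, the weight update is applied to all $n$ indices, although only the weights of drawn instances are used. We measure the error of the weights by
$$\Psi(\phi)=\sum_iQ_i\Big(\phi_i^*\ln\frac{\phi_i^*}{\phi_i}-\phi_i^*+\phi_i\Big)\ge0,$$
with $0\ln0=0$. Initially $\Psi\le K$.

The *local model* of a trial is the function $F$ that differs from $\sum_iQ_i\psi_i$ by a linear term and has $\nabla F(a)=z$. Thus
$$\nabla F(u)=z+c(u-a)+\sum_iQ_i\phi_i\big(\nabla f_i(u)-\nabla f_i(a)\big).\tag{1}$$
For the returned candidate $u$, let $\rho=\|\nabla F(u)\|/\|z\|$.

**Lemma 1.** Under Assumptions 1 and 3, $\mathbb E\rho\le1/32$, conditionally on everything before the trial.

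**Lemma 2.** Under Assumptions 1 and 3, if $c\ge16\delta$, then a rejection changes $\Psi$ by at most $-\beta\big(\frac14-\frac98\rho\big)$.

**Lemma 3.** Let $P$ be $L$-smooth and $\mu$-strongly convex, and let $c\ge\mu$. Whatever the candidates are, each outer iteration has at most $\lceil\log_2(2+\kappa)\rceil$ acceptances. If $T=\lceil2\sqrt{c/\mu}\,\ln(2\kappa/\epsilon)\rceil$ and Algorithm 1 terminates, then $w_T$ is $\epsilon$-accurate.

From now on, $T$ in Algorithm 1 has this value.

**Theorem 1.** Under Assumptions 1–3, if $c\ge\max\{\mu,16\delta\}$, then RESCOPE terminates almost surely with an $\epsilon$-accurate point. The expected number of full gradients is at most
$$\bar R=3T\lceil\log_2(2+\kappa)\rceil+75\,KL/c .\tag{2}$$
In particular, $c=\mu+16\delta+\mu(K\kappa)^{2/3}$ gives
$$\bar R=O\Big(\big(1+\sqrt{\delta/\mu}+(K\kappa)^{1/3}\big)\log(2\kappa)\log(2\kappa/\epsilon)\Big).$$

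For a biased partition, Worker 1 shuffles $\mathcal D_1$ once and takes its instances in that order as the draws.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the biased partition have parameters $(h,\tau,W)$. Put $\delta=\tau L$, $K=2(2+\ln W)h$ and $c=\mu+16\delta+\mu(K\kappa)^{2/3}$. Let $B=S\lceil5\bar R\rceil$, and suppose that $q\ge100B^2$. Then, with probability at least $2/3$ over the partition and the shuffle, RESCOPE finds an $\epsilon$-accurate point in $\tilde O(R_0)$ rounds, where
$$R_0=1+\sqrt{\kappa\tau}+(\kappa h)^{1/3}.$$
Moreover, $B=\tilde O(W\kappa/R_0)$.

Neither the number of rounds nor the required sample size depends on $d$, and no second derivatives are assumed. For $\tau=0$ and constant $h$ and $W$, the theorem gives $\tilde O(\kappa^{1/3})$ rounds from $\tilde O(\kappa^{4/3})$ local instances.

The next result needs no randomness in the partition.

**Theorem 3.** Let the partition be arbitrary, let every $f_i$ be $L$-smooth, and let Assumption 2 hold. Suppose that, for a known $\delta$ and an unknown probability vector $\nu$ on $\mathcal D_1$, the function $P-\sum_i\nu_if_i$ has a $\delta$-Lipschitz gradient. Take $W=|\mathcal D_1|$.

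(a) If the losses are convex, RESCOPE with uniform draws from $\mathcal D_1$ finds an $\epsilon$-accurate point in $\tilde O(\sqrt{\delta/\mu}+\kappa^{1/3})$ expected rounds.

(b) Without convexity of the losses, a deterministic variant does so in $\tilde O(\sqrt{\delta/\mu}+\kappa^{2/5})$ rounds.

If $\nu$ is uniform, Theorem 1 applies with $K=0$ and recovers the known bound $\tilde O(1+\sqrt{\delta/\mu})$ for convex losses. We do not claim that Theorem 3 is tight.

## 4 Impact of Parameter $c$

The two terms of (2) pull in opposite directions. A larger $c$ slows the outer loop, which takes about $\sqrt{c/\mu}$ steps. It also means that only a larger disagreement causes a rejection, so each rejection teaches more and learning the weights costs about $KL/c$ trials. Up to logarithmic factors, the balance for a biased partition is
$$c\approx\mu+\tau L+\mu^{1/3}(hL)^{2/3}.$$
This is of order $L$, as in the analysis of SCOPE, when a constant fraction of the data is missing. It falls to order $\mu$ as the two distributions approach each other.

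### Separating Data Uniformly

For a uniform partition, $h=\tau=0$ and $W=1$. Theorem 2 then uses $c=\mu$ and gives polylogarithmically many rounds, which is already known (Lee et al. 2017).

The same holds for a biased partition with $\tau=0$ if the $r_i$ are known. Starting from $\phi_i=1/r_i$ makes $\Psi=0$, so the proofs apply with $K=0$. The term $(\kappa h)^{1/3}$ is therefore the cost of not knowing the bias.

## 5 Lower Bound

A *$(T,N)$-protocol* runs for $T$ rounds. In each round, each Worker adaptively makes at most $N$ queries $(i,w)$, where $i$ is one of its own instances and $w\in\mathbb R^d$ is arbitrary. It receives $f_i(w)$ and $\nabla f_i(w)$. At the end of the round, all information is shared. The protocol may be randomized, and no linear-span condition is imposed. We take $w_0=0$.

**Theorem 4.** Let $0\le\tau\le h\le1/2$, $n\ge\kappa^2$, $N\ge1$ and $b=\lceil\log_2(2^{15}N\kappa^4)\rceil$. Suppose that
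$$2b(T+1)\le\max\big\{(2^{-13}\kappa h)^{1/3},\,(2^{-13}\kappa\tau)^{1/2}\big\}.\tag{3}$$
Then for every $(T,N)$-protocol there exist

- $n$ losses in dimension $O(N\kappa^5)$, each $L$-smooth and $\mu$-strongly convex, and
- a biased partition among three Workers, with parameters $(h,\tau,4)$ and $q\ge n/(8\kappa)$,

such that the output is $\frac1{16}$-accurate with probability less than $1/10$.

These partitions also have parameters $(h,\tau,W)$ for every $W\ge4$. The restriction $\tau\le h\le1/2$ affects only constants, because for $W\ge4$ the missing fraction is at most eight times the squared Hellinger distance.

We may take $n$ polynomially large, so that the sample size condition of Theorem 2 holds. RESCOPE then uses $N=O(n)$ queries per round, and $b$ is logarithmic. Hence, in this regime, the optimal number of rounds is
$$\tilde\Theta\big(1+\sqrt{\kappa\tau}+(\kappa h)^{1/3}\big).$$

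The proof splits a chain of dependencies between two Workers, as in Arjevani and Shamir (2015), and hides it at random, as in Woodworth et al. (2018). The new difficulty is that Worker 1 holds a large sample of *every* link of the chain. We make this sample useless by over-sampling a few misleading instances, so that the losses of Worker 1 are independent of the hidden chain.

## 6 Conclusion

We have determined, up to logarithmic factors, the worst-case number of rounds that first-order protocols need under an unknown partition bias. The result holds for smooth convex losses, a strongly convex objective and a sufficiently large local sample. Missing data costs a square root, while wrongly weighted data costs only a cube root. It remains open whether the local sample size can be made nearly linear in $W\kappa$, and whether the exponent $2/5$ for nonconvex losses is optimal.

## References

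- Arjevani, Y., and Shamir, O. 2015. Communication complexity of distributed convex learning and optimization. *NIPS*.
- Hardt, M., and Rothblum, G. 2010. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- Hendrikx, H.; Xiao, L.; Bubeck, S.; Bach, F.; and Massoulié, L. 2020. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*.
- Jambulapati, A.; Li, J.; Musco, C.; Shiragur, K.; Sidford, A.; and Tian, K. 2023. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
- Jiang, R.; Jin, Q.; and Mokhtari, A. 2023. Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. *COLT*.
- Jiang, X.; Rodomanov, A.; and Stich, S. 2024. Stabilized proximal-point methods for federated optimization. arXiv:2407.07084.
- Jin, Y.; Karmarkar, I.; Sidford, A.; and Wang, J. 2025. Reusing samples in variance reduction. arXiv:2509.02526.
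- Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.
- Karmarkar, I.; O'Carroll, L.; and Sidford, A. 2025. Solving zero-sum games with fewer matrix-vector products. *FOCS*.
- Kovalev, D.; Beznosikov, A.; Borodich, E.; Gasnikov, A.; and Scutari, G. 2022. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*.
- Lee, J. D.; Lin, Q.; Ma, T.; and Yang, T. 2017. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR* 18.
- Monteiro, R., and Svaiter, B. 2013. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23.
- Nguyen, L.; Liu, J.; Scheinberg, K.; and Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
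- Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Ullman, J. 2015. Private multiplicative weights beyond linear queries. arXiv:1407.1571.
- Woodworth, B.; Mishchenko, K.; and Bach, F. 2023. Two losses are better than one: Faster optimization using a cheaper proxy. *ICML*.
- Woodworth, B.; Wang, J.; Smith, A.; McMahan, B.; and Srebro, N. 2018. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*.
- Zhao, S.-Y.; Xiang, R.; Shi, Y.-H.; Gao, P.; and Li, W.-J. 2017. SCOPE: Scalable composite optimization for learning on Spark. *AAAI*. arXiv:1602.00133.
- Zhao, S.-Y.; Zhang, G.-D.; Li, M.-W.; and Li, W.-J. 2018. Proximal SCOPE for distributed sparse learning: Better data partition implies faster convergence rate. arXiv:1803.05621.

## Appendix

### A.1 Proof of Lemma 1

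Each $\psi_i$ is $\Lambda$-smooth and $c$-strongly convex. Let $F_j$ differ from $F$ by a linear term and satisfy $\nabla F_j(a_j)=z_j$, so that $F_0=F$. Let $x$ minimize $F_j$, and put
$$\Gamma_j=F_j(a_j)-F_j(x),\qquad \Gamma_j'=F_j(a_{j+1})-F_j(x).$$
Strong convexity gives $\Gamma_0\le\|z\|^2/(2c)$.

Smoothness and convexity give
$$\|\nabla\psi_i(u)-\nabla\psi_i(x)\|^2\le2\Lambda\big[\psi_i(u)-\psi_i(x)-\nabla\psi_i(x)^T(u-x)\big].$$
Averaging over $i\sim Q$, we obtain
$$\mathbb E_i\|\nabla\psi_i(u)-\nabla\psi_i(x)\|^2\le2\Lambda\big(F_j(u)-F_j(x)\big).\tag{4}$$

*One epoch.* This step is the argument of Johnson and Zhang (2013). Condition on everything before epoch $j$. Given $u_m$, the update direction has mean $\nabla F_j(u_m)$. It equals
$$\big[\nabla\psi_i(u_m)-\nabla\psi_i(x)\big]-\big[\nabla\psi_i(a_j)-\nabla\psi_i(x)-z_j\big],$$
where the second bracket is centered. By (4), its second moment is at most $4\Lambda(F_j(u_m)-F_j(x)+\Gamma_j)$. Hence
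$$\mathbb E\|u_{m+1}-x\|^2\le\mathbb E\|u_m-x\|^2-2\eta(1-2\Lambda\eta)\,\mathbb E[F_j(u_m)-F_j(x)]+4\Lambda\eta^2\Gamma_j .$$
Sum over $m$, and use $\|a_j-x\|^2\le2\Gamma_j/c$ and convexity. This gives
$$\mathbb E\Gamma_j'\le\Big(\frac{200\Lambda}{9cM}+\frac19\Big)\Gamma_j\le\frac{\Gamma_j}8 .$$

*Refreshing the anchor.* We have $z_{j+1}=\nabla F_j(a_{j+1})+\xi_j$, where $\xi_j$ has mean zero given all earlier draws. By (4),
$$\mathbb E\|\xi_j\|^2\le\frac{4\Lambda}M(\Gamma_j+\mathbb E\Gamma_j')\le2^{-12}c\,\Gamma_j .$$
Since $F_{j+1}(u)=F_j(u)+\xi_j^Tu$, for every $u$ we have
$$F_{j+1}(a_{j+1})-F_{j+1}(u)\le\Gamma_j'+\xi_j^T(a_{j+1}-x)+\xi_j^T(x-u)-\tfrac c2\|u-x\|^2\le2\Gamma_j'+\frac{\|\xi_j\|^2}c .$$
The last step uses Young's inequality twice, together with $\frac c2\|a_{j+1}-x\|^2\le\Gamma_j'$. Removing the conditioning, $\mathbb E\Gamma_{j+1}\le\frac12\mathbb E\Gamma_j$.

*The candidate.* We have $\nabla F(a_J)=z_J-\sum_{j<J}\xi_j$. The $\xi_j$ are martingale differences, so
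$$\mathbb E\Big\|\sum_{j<J}\xi_j\Big\|^2\le2^{-12}c\cdot2\Gamma_0\le2^{-12}\|z\|^2.$$
Also $\mathbb E\|z_J\|^2\le2\Lambda\,2^{-J}\Gamma_0\le2^{-12}\|z\|^2$. Thus $\mathbb E\|\nabla F(a_J)\|\le\|z\|/32$.

If $\|a_J-a\|>2\|z\|/c$, strong convexity gives $\|\nabla F(a_J)\|>\|z\|=\|\nabla F(a)\|$. Returning $a$ in that case can only decrease $\rho$. ∎

### A.2 Proof of Lemma 2

Write $\omega_i=Q_i\phi_i$, $\nu_i=Q_i\phi_i^*$, $\Delta=u-a$ and $g_i=\nabla f_i(u)-\nabla f_i(a)$. Since $\|\Delta\|\le2\|z\|/c$, we have $|s_i|\le2\beta L/c\le1$.

Each term of $\Psi$ is increasing in $\phi_i$ for $\phi_i\ge\phi_i^*$, so the cap at $W$ cannot increase $\Psi$. Using $e^s\le1+s+s^2$ for $|s|\le1$, the change in $\Psi$ is at most
$$-\sum_i(\nu_i-\omega_i)s_i+\sum_i\omega_is_i^2.\tag{5}$$

By Assumption 3, $\nabla P(u)-\nabla P(a)=\sum_i\nu_ig_i+e$ with $\|e\|\le\delta\|\Delta\|\le\|z\|/8$. Algorithm 1 maintains $z=\nabla P(a)+c(a-y)$, so $z'=z+c\Delta+\nabla P(u)-\nabla P(a)$. Subtracting (1) gives
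$$\sum_i(\nu_i-\omega_i)g_i=z'-\nabla F(u)-e.\tag{6}$$
In a rejection $\|z'\|>\|z\|/2$, and therefore
$$\sum_i(\nu_i-\omega_i)s_i\ge\beta\big(\tfrac38-\rho\big).$$

For the second sum in (5), Assumption 1 gives $\|g_i\|^2\le Lg_i^T\Delta$. By (1),
$$\sum_i\omega_i\|g_i\|^2\le L(\nabla F(u)-z-c\Delta)^T\Delta\le\frac{2L}c(1+\rho)\|z\|^2 .$$
Hence $\sum_i\omega_is_i^2\le2\beta^2L(1+\rho)/c=\beta(1+\rho)/8$. Substituting both bounds into (5) proves the lemma. ∎

### A.3 Proof of Lemma 3

After $k$ acceptances in an outer iteration, $\|\nabla P(y)\|\ge2^k\|z\|$. Thus
$$(L+c)\|a-y\|\ge\|\nabla P(y)-z\|\ge(2^k-1)\|z\|.$$
The loop therefore ends once $2^k\ge2+L/c$, and $L/c\le\kappa$.

At the end of the loop, $g=\nabla P(a)$ satisfies $\|g+c(a-y)\|\le c\|a-y\|$. Squaring gives
$$g^T(y-a)\ge\|g\|^2/(2c).\tag{7}$$
The point $v_{t+1}$ minimizes the quadratic
$$G(v)=\gamma\Big[g^T(v-a)+\frac\mu2\|v-a\|^2\Big]+\frac\mu2\|v-v_t\|^2,$$
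so $G(w^*)-\min G=\frac{(1+\gamma)\mu}2\|v_{t+1}-w^*\|^2$. We also have
$$\begin{aligned}
G(w^*)&\le\gamma\big(P(w^*)-P(a)\big)+\tfrac\mu2\|v_t-w^*\|^2,\\
\min G&\ge\gamma g^T(v_t-a)-\gamma^2\|g\|^2/(2\mu),\\
P(a)-P(w_t)&\le-g^T(w_t-a).
\end{aligned}$$
These follow, in order, from strong convexity, from dropping the term $\frac{\gamma\mu}2\|v-a\|^2$, and from convexity.

Let $E_t=P(w_t)-P(w^*)+\frac\mu2\|v_t-w^*\|^2$. Combining these facts with (7) and $\gamma^2=\mu/c$ gives
$$(1+\gamma)E_{t+1}-E_t\le-(1+\gamma)g^T(y-a)+\frac{\|g\|^2}{2c}\le0 .$$
Since $E_0\le L\|w_0-w^*\|^2$, we obtain $\|w_T-w^*\|^2\le2\kappa(1+\gamma)^{-T}\|w_0-w^*\|^2$. The claim follows from $\ln(1+\gamma)\ge\gamma/2$ for $\gamma\le1$. ∎

### A.4 Proof of Theorem 1

Let $R$ be the total number of trials, possibly infinite, and let $R_k=\min\{R,k\}$. By Lemma 3, at most $A=T\lceil\log_2(2+\kappa)\rceil$ trials are accepted. Acceptances leave $\Psi$ unchanged. Since $\Psi$ starts at no more than $K$ and stays nonnegative, Lemma 2 gives
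$$\frac\beta4(R_k-A)\le K+\frac{9\beta}8\sum_{l=1}^{R_k}\rho_l,$$
where $\rho_l$ belongs to trial $l$.

The event $\{R\ge l\}$ is determined before trial $l$. Lemma 1 therefore bounds the expectation of the sum by $\mathbb ER_k/32$. Hence
$$\mathbb ER_k\le A+64KL/c+\tfrac9{64}\mathbb ER_k .$$
Letting $k\to\infty$ gives $\mathbb ER\le2A+75KL/c$. In particular the method terminates almost surely, and its output is $\epsilon$-accurate by Lemma 3. It collects $T+R$ full gradients, which proves (2).

For the stated $c$, we have $\sqrt{c/\mu}\le1+4\sqrt{\delta/\mu}+(K\kappa)^{1/3}$ and $KL/c\le(K\kappa)^{1/3}$. ∎

### A.5 Proof of Theorem 2

*Good weights.* Let $Q_i=\theta_i/q=r_i/n$. Put $\phi_i^*=1/r_i$ if $r_i\ge1/W$, and $\phi_i^*=1$ otherwise. Then
$$P-\sum_iQ_i\phi_i^*f_i=\frac1n\sum_{r_i<1/W}(1-r_i)f_i$$
has a $\tau L$-Lipschitz gradient. The initial value of $\Psi$ is $\frac1n\sum_{r_i\ge1/W}(r_i-1-\ln r_i)$.

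With $t=\sqrt r$, we have $r-1-\ln r=(1-t)^2+2(t-1-\ln t)$. For $t\ge1$, $t-1-\ln t\le(1-t)^2/2$. For $t<1$,
$$t-1-\ln t=\sum_{k\ge2}\frac{(1-t)^k}k\le(1-t)^2\Big(\frac12+\ln\frac1t\Big).$$
So $r-1-\ln r\le(2+\ln W)(1-\sqrt r)^2$ whenever $r\ge1/W$, and the initial $\Psi$ is at most $K$.

With i.i.d. draws from $Q$, Theorem 1 and Markov's inequality now show that, with probability at least $4/5$, the method finishes within $\lceil5\bar R\rceil$ full gradients. Such a run uses at most $B$ draws.

*Coupling the draws.* The run depends on the partition only through the draws. It is therefore enough to couple the first $B$ elements of the shuffled $\mathcal D_1$ with i.i.d. draws.

Realize the shuffle by giving each member of $\mathcal D_1$ an independent uniform time in $[0,1]$, and let $t_0=2B/q\le1$. Instance $i$ appears in $[0,t_0]$ with probability $\theta_it_0$, at a uniform position, independently of the others.

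The Bernoulli and Poisson distributions with mean $\lambda$ are within total variation distance $\lambda^2$. So these appearances can be coupled with independent Poisson processes of rates $\theta_i$, agreeing on $[0,t_0]$ except with probability at most
$$\sum_i(\theta_it_0)^2\le qt_0^2=4B^2/q\le1/25.$$
The labels of the merged Poisson process, in time order, are i.i.d. from $Q$. Its number of points in $[0,t_0]$ has mean and variance $2B$, so it is below $B$ with probability at most $2/B$. As $B\ge2^{16}$, the total failure probability is at most $1/5+1/25+2/B<1/3$.

*Size of $B$.* We have $\bar R=\tilde O(R_0)$, $c\ge\mu R_0^2/3$ and $R_0\le3\sqrt\kappa$. Hence $S=\tilde O(W\kappa/R_0^2)$ and $B=\tilde O(W\kappa/R_0)$. ∎

### A.6 Proof of Theorem 3

Let $K=\ln|\mathcal D_1|$. This bounds the relative entropy of $\nu$ with respect to the uniform distribution on $\mathcal D_1$.

(a) Apply Theorem 1 with $Q$ uniform on $\mathcal D_1$ and $\phi_i^*=|\mathcal D_1|\nu_i$.

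(b) Keep Algorithm 1, with $c=\mu+16\delta+\mu(K\kappa^2)^{2/5}$. Worker 1 maintains a probability vector $\omega$ on $\mathcal D_1$, initially uniform. It uses the model (1) with $\omega_i$ in place of $Q_i\phi_i$, and can evaluate this model exactly.

The candidate is an approximate stationary point of $F$ on the ball of radius $\varrho=2\|z\|/c$ around $a$. Precisely, $u=a+\Delta$ lies in the ball and
$$\|\nabla F(u)+\lambda\Delta\|\le\|z\|/8$$
for some $\lambda\ge0$, with $\lambda=0$ unless $\|\Delta\|=\varrho$.

Projected gradient descent with step size $1/(L+c)$ finds such a point in $O((1+L/c)^2)$ local steps. Indeed, a step of length $\ell$ decreases $F$ by at least $(L+c)\ell^2/2$ and leaves a stationarity residual of at most $2(L+c)\ell$, while $F$ varies by $O((L+c)\varrho^2)$ on the ball.

On a rejection, let $x=z'-\nabla F(u)$. We claim that $\|x\|\ge\frac38\|z\|$. If $\lambda=0$, this is the triangle inequality. Otherwise $\|\Delta\|=\varrho$ and $\nabla F(u)^T\Delta\le\|z\|\varrho/8$. Convexity of $P$ gives $z'^T\Delta\ge z^T\Delta+c\varrho^2\ge\|z\|\varrho$, so $\|x\|\ge\frac78\|z\|$.

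With $g_i$ as in A.2, the Worker multiplies $\omega_i$ by $e^{s_i}$ and normalizes, where now
$$s_i=\beta'\frac{g_i^Tx}{\|z\|\,\|x\|},\qquad\beta'=\frac{c^2}{16L^2}.$$
Identity (6) still holds, so $\sum_i(\nu_i-\omega_i)s_i\ge\beta'/4$. Also $|s_i|\le2\beta'L/c$. By Hoeffding's lemma, $\mathrm{KL}(\nu\|\omega)$ changes by
$$-\sum_i\nu_is_i+\ln\sum_i\omega_ie^{s_i}\le-\frac{\beta'}4+\frac{2\beta'^2L^2}{c^2}=-\frac{c^2}{128L^2}.$$
There are thus at most $128KL^2/c^2\le128(K\kappa^2)^{1/5}$ rejections. Lemma 3 bounds the acceptances and gives the accuracy. ∎

### A.7 Proof of Theorem 4

Put $H=2b(T+1)$, $\zeta=1/(8H)$ and $\theta=1/(4\kappa)$. By (3), one of the following cases applies.

- **Case A:** $\kappa h\ge2^{13}H^3$. Put $k=H$ and $\alpha_0=h/2$.
- **Case B:** $\kappa\tau\ge2^{13}H^2$. Put $k=2$ and $\alpha_0=\tau$.

Let $\alpha=\frac kn\lfloor\alpha_0n/k\rfloor$. Since $n\ge\kappa^2$, we have $\alpha_0/2\le\alpha\le\alpha_0$. In both cases
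$$\alpha\kappa\ge2^{11}kH^2,\tag{8}$$
and in particular $2\le k\le H\le\kappa$.

**Step 1: The losses.** The coordinates of $w$ are $w[j,x]$, for levels $1\le j\le H$ and labels $x\in\{0,1\}^b$. Thus $d=H2^b=O(N\kappa^5)$. Level $0$ has the single label $0^b$, with the constant value $w[0,0^b]=1$. For a bit $s$, let $x\triangleright s$ be the label obtained by deleting the first bit of $x$ and appending $s$.

A *table* $\pi$ assigns a bit $\pi(j,x)$ to each level $j\ge1$ and each label $x$ of level $j-1$. For a set $I$ of levels, define
$$C(I,\pi)=\big\{w:\ \|w\|^2\le H,\ \ w[j-1,x]-w[j,x\triangleright\pi(j,x)]\le\zeta\ \text{ for all }j\in I\text{ and all }x\big\}.$$
This set is closed and convex. It is nonempty, since it contains the indicator vector of the path that follows $\pi$ from level $0$.

An *active* instance of type $I$ with table $\pi$ has the loss
$$f(w)=\frac{L-\mu}2\operatorname{dist}\big(w,C(I,\pi)\big)^2+\frac\mu2\|w\|^2 .$$
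A *blank* instance has the loss $\frac\mu2\|w\|^2$. All these losses are $L$-smooth and $\mu$-strongly convex. The value and gradient of an active loss at $w$ are determined by $w$ and its projection onto $C(I,\pi)$.

Divide the levels into consecutive blocks of length $b$. Worker 2 *owns* the odd blocks and Worker 3 owns the even blocks. In Case A the types are the $H$ singletons $\{j\}$. In Case B there are two types: the union of the odd blocks and the union of the even blocks. There are $\alpha n/k$ active instances of each type, and the other instances are blank.

**Step 2: The random problem.** Choose $\sigma\in\{0,1\}^H$ uniformly. The *hidden path* is $x_0=0^b$, $x_j=x_{j-1}\triangleright\sigma_j$. For $j\ge b$, we have $x_j=(\sigma_{j-b+1},\dots,\sigma_j)$.

Give each active instance an independent uniform table. Then assign the instances independently:

- A blank instance goes to Worker 1 with probability $\theta$, and otherwise to Worker 2.
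- An active instance goes to Worker 1 with probability $\theta$ in Case A, and never in Case B. Otherwise it goes to the owner of its levels, and its table is *overwritten* by setting $\pi(j,x_{j-1})=\sigma_j$ for all $j\in I$.

The losses of Worker 1 are never overwritten, so they are independent of $\sigma$.

Call an active instance *honest* if its final table has $\pi(j,x_{j-1})=\sigma_j$ for all $j\in I$. Let $\mathcal G$ be the event that at most $\alpha\theta n$ instances are dishonest. In Case B there are none. In Case A their number is binomial with mean $\alpha\theta n/2$, which is at least $256$ by (8) and $n\ge\kappa^2$. Chebyshev's inequality gives $\Pr(\mathcal G)\ge1-1/256$.

Condition on $\sigma$ and the final tables. This fixes the losses and determines whether $\mathcal G$ holds. The assignments remain independent, so they form a biased partition. We check its parameters on $\mathcal G$, using
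$$\frac1{2n}\sum_i(1-\sqrt{r_i})^2=1-\frac1n\sum_i\sqrt{r_i}.$$

In Case A, Bayes' rule gives $\theta_i=\theta$ for blank instances, $\theta_i=\theta/(2-\theta)$ for honest ones and $\theta_i=1$ for dishonest ones. Hence $\theta/2\le q/n\le(1+\alpha)\theta$, and every $r_i\ge1/4$. The squared Hellinger distance is at most $1-(1-\alpha)(1+\alpha)^{-1/2}\le\frac32\alpha\le h$.

In Case B, $q/n=(1-\alpha)\theta\ge\theta/2$. The missing fraction is $\alpha\le\tau$, and the squared Hellinger distance is $1-\sqrt{1-\alpha}\le\alpha\le h$.

So on $\mathcal G$, the partition has parameters $(h,\tau,4)$ and $q\ge n/(8\kappa)$.

**Step 3: The minimizer is large on the hidden path.** Assume $\mathcal G$. The indicator vector of the hidden path has squared norm $H$ and lies in the set of every honest instance. Its squared distance to the set of any other active instance is at most $4H$. Therefore
$$P(w^*)\le\frac{\mu H}2+2\alpha\theta LH\le\mu H,\qquad\text{and hence}\qquad\|w^*\|^2\le2H .$$

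Let $D_j=\max\{0,\ w^*[j-1,x_{j-1}]-w^*[j,x_j]-\zeta\}$. If $w'$ lies in the set of an honest instance of type $I$ and $j\in I$, then $D_j$ is at most the sum of the absolute values of $w^*-w'$ at the two coordinates involved. Each coordinate is involved for at most two values of $j$, so $\sum_{j\in I}D_j^2\le4\|w^*-w'\|^2$.

At least half of the instances of each type are honest, because $k\theta\le1/2$. The types partition the levels, and $L-\mu\ge L/2$. Thus
$$\mu H\ge P(w^*)\ge\frac{\alpha L}{32k}\sum_{j=1}^HD_j^2\ge\frac{\alpha L}{32kH}\Big(\sum_{j=1}^HD_j\Big)^2 .$$
By (8), $\sum_jD_j\le1/8$. Telescoping from level $0$ gives
$$w^*[j,x_j]\ge1-H\zeta-\tfrac18=\tfrac34\quad\text{for all }j.\tag{9}$$

**Step 4: A round reveals at most one block.** Return to the unconditioned experiment. Fix the original tables, the assignment and the protocol's random bits. Then $\sigma$ is still uniform.

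Define a *reference run* in which the queries of round $t$ are answered with the overwriting applied only in blocks $1,\dots,t$. In this run:

- everything up to the end of round $t$ is determined by the bits of $\sigma$ in blocks $1,\dots,t$;
- for whichever of Workers 2 and 3 does not own block $t$, the queries and answers of round $t$ are determined by the bits in blocks $1,\dots,t-1$.

Consider a query by Worker 2 or 3 in round $t$ to an active instance of type $I$. Let $w'$ be the projection of the query point onto the set used in the reference run. Call the query *lucky* if, for some $j\in I$ with $j>tb$, one of
$$w'[j-1,x_{j-1}],\qquad w'[j,x_{j-1}\triangleright0],\qquad w'[j,x_{j-1}\triangleright1]$$
has absolute value at least $\zeta/2$.

If the query is not lucky, every constraint in which the reference set and the true set differ is strictly satisfied at $w'$. The two convex sets then agree in a neighborhood of $w'$, so $w'$ is also the projection onto the true set. By induction on the queries, the true run equals the reference run if no query of the reference run is lucky.

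We claim that, for each $j\in I$ with $j>tb$, the label $x_{j-1}$ is uniform and independent of $w'$. There are two cases.

- If the Worker owns block $t$, then $j>(t+1)b$. So $x_{j-1}$ consists of bits from blocks after $t$, whereas $w'$ depends only on blocks $1,\dots,t$.
- Otherwise, $x_{j-1}$ consists of bits from block $t$ or later, whereas $w'$ depends only on blocks $1,\dots,t-1$.

Since $\|w'\|^2\le H$, at most $4H/\zeta^2=256H^3$ coordinates of $w'$ have absolute value at least $\zeta/2$. Each of them makes the query lucky for at most three possible pairs $(j,x_{j-1})$. A query is therefore lucky with probability at most $768H^32^{-b}$.

**Step 5: The output.** Let $\hat w$ be the output of the reference run. It depends only on blocks $1,\dots,T$, so it is independent of each $x_j$ with $j>H/2=b(T+1)$. If $\|\hat w\|^2\le8H$, then at most $128H$ of its coordinates are at least $1/4$. Hence the event
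$$\|\hat w\|^2\le8H\quad\text{and}\quad\hat w[j,x_j]\ge\tfrac14\ \text{ for some }j>H/2\tag{10}$$
has probability at most $128H2^{-b}$.

Workers 2 and 3 make at most $2NT\le NH$ queries. The probability that some query is lucky or that (10) occurs is therefore at most $2^{10}N\kappa^42^{-b}\le1/32$.

Suppose that neither happens and that $\mathcal G$ holds. Then $\hat w$ is the true output. If $\|\hat w\|^2>8H$, then $\|\hat w-w^*\|>\sqrt{2H}\ge\|w^*\|$. Otherwise, (9) gives
$$\|\hat w-w^*\|^2>\frac H2\cdot\frac14\ge\frac{\|w^*\|^2}{16}.$$

So with probability at least $1-\frac1{32}-\frac1{256}>\frac9{10}$, the event $\mathcal G$ holds and the output is not $\frac1{16}$-accurate. By averaging, some choice of $\sigma$ and the final tables in $\mathcal G$ has conditional failure probability above $9/10$. By Step 2, this choice gives the required losses and biased partition. ∎
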